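# One-Bit Distributed Unknown Input Observers under Attack: Exact Conditions for Bounded Inputs and Application to Vehicle Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yang, Parisini and Chen gave a sufficient geometric condition under which a fixed undirected network, exchanging real vectors continuously, estimates the state of a linear plant with bounded unknown inputs. We replace it by a necessary and sufficient condition for uniform convergence. Our result allows directed graphs that switch arbitrarily within a given family, Byzantine nodes, and a changing set of corrupted links. The condition is that every set of nodes which the attacker can isolate is jointly strongly detectable. When it holds, one-bit messages sent at increasing frequency achieve every exponential rate below a limit that no observer can exceed. A constant frequency then suffices if and only if every node satisfies a left-invertibility condition. With a small message period $h$ and sensor noise of small size $\epsilon$, an ultimate error $O(h+\epsilon^{1/\nu})$ is achievable, where $\nu$ is a structural index. Both terms are sharp under explicit nondegeneracy conditions. The design needs a common clock and offline knowledge of the whole model, and it can be computationally expensive.

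## I. Introduction

A node in a large sensor network usually sees only some of the outputs and inputs of the plant. A distributed unknown input observer (DUIO) lets every node recover the whole state nonetheless. We ask exactly when this is possible if communication is digital and partly controlled by an attacker.

Consider the system

$$\dot x=Ax+Bu,\qquad y_i=C_ix+v_i,\qquad u_i=E_iu,\qquad i\in\mathbf N=\{1,\dots,N\},\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Node $i$ has access to $(y_i,u_i)$, where $E_i$ selects components of $u$ and $v_i$ is sensor noise. The remaining components of $u$ form $\bar u_i$, and the corresponding columns of $B$ form $\bar B_i$.

The designs in [3], [4] require $\operatorname{rank}C_i\bar B_i=\operatorname{rank}\bar B_i$ at every node. Zhao, Yang, Parisini and Chen [1] removed this requirement. Let $\mathscr W_{g,i}^*$ be the smallest $(C_i,A)$-invariant subspace that contains $\operatorname{Im}\bar B_i$ and whose quotient dynamics can be stabilized by output injection. Their Theorem 1 gives an asymptotically convergent DUIO if the graph is fixed, undirected and connected, the unknown inputs have a known bound, and

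$$\bigcap_{i\in\mathbf N}\mathscr W_{g,i}^*=0.\tag{2}$$

The journal version [2] gives a necessary and sufficient condition for observers of its particular form. Cao and Yin [5] remove knowledge of the bound by adaptation, assuming that the functionals which single nodes can reconstruct together determine the state. These continuous-time designs all exchange real vectors continuously over trustworthy links.

Mitra and Sundaram [6] studied Byzantine nodes for discrete-time plants without inputs. They proved a necessary "pair cut" condition and a stronger sufficient condition.

Our contributions, all for bounded unknown inputs, are the following.

- **Existence and rate (Theorem 1).** We characterize when a uniformly convergent DUIO exists under switching, Byzantine nodes and link corruption, and we determine the supremum of its convergence rates. One-bit messages suffice, and the input bound need not be known. Even without attacks or switching, the condition is strictly weaker than (2).
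- **Message frequency (Theorem 2).** When a DUIO exists, one with periodic communication exists exactly when $\operatorname{rank}C_i(sI-A)^{-1}\bar B_i=\operatorname{rank}\bar B_i$ for every $i$. An individual rank condition thus decides whether a finite data rate is enough.
- **Accuracy (Theorem 3).** We bound the error caused by periodic communication and sensor noise. In nondegenerate cases, messages of unlimited size cannot improve its order.

Several tools are borrowed. Strong detectability is due to Hautus [7]. Our isolable sets adapt the pair cuts of [6], [8], and the impossibility proof uses the scenario technique of [9], as does the argument in [6]. The voting rule combines certified propagation [10] with enumeration of fault hypotheses, as in [11]. We also use modulating functions [12], modular coding of sums [13] and zooming quantizers [14]. The noise exponent is familiar from centralized differentiation [15]. The step that joins these tools is Lemma 4, which fuses local filter outputs although the nodes never agree on which data are correct.

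Section II states the problem. Section III decomposes the state into locally computable shares. Section IV presents the observer and the main results. Section V treats a vehicle platoon, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\partial$ for the time derivative. Let $\mathbb C_\lambda=\{s:\operatorname{Re}s<-\lambda\}$. For $S\subseteq\mathbf N$, the matrices $C_S$ and $E_S$ stack the $C_j$ and $E_j$ with $j\in S$. The symbol $[z]$ denotes a nearest integer to $z$, and $|z|_M$ is the distance from $z$ to $M\mathbb Z$.

### B. Graphs and Attacks

Let $\mathfrak G$ be a nonempty family of directed graphs on $\mathbf N$. At each time the communication graph is some member of $\mathfrak G$, and no dwell time is assumed. The in-neighbors of $i$ in $\mathcal G$ form the set $\mathcal N_i(\mathcal G)$. A receiver knows on which link a message arrives.

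The attacker is described by a family $\mathcal F$ of subsets of $\mathbf N$, with $\varnothing\in\mathcal F$, and an integer $f\ge0$. It has two powers.

- It controls a fixed, unknown set $F\in\mathcal F$ of *Byzantine* nodes. These may send anything, including different messages to different receivers. The other nodes are *honest*.
- At each time and each node, it may also overwrite or delete the messages on up to $f$ incoming links. It may change these links at any time.

**Definition 1.** A nonempty set $S\subseteq\mathbf N$ is *isolable* if there are $\mathcal G\in\mathfrak G$ and $F,F'\in\mathcal F$, both disjoint from $S$, such that

$$|\mathcal N_i(\mathcal G)\setminus(S\cup F\cup F')|\le2f\qquad\text{for all }i\in S.\tag{3}$$

The family of inclusion-minimal isolable sets is denoted by $\mathcal S$.

The set $\mathbf N$ is always isolable. If all graphs are strongly connected and there is no attack ($\mathcal F=\{\varnothing\}$, $f=0$), it is the only isolable set.

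### C. Problem Statement

**Assumption 1.** The signals $u$ and $v_i$ are locally integrable, and $\|\bar u_i(t)\|\le\bar u_{\max}$ and $\|v_i(t)\|\le\epsilon$ for all $i$ and $t$. Here $\bar u_{\max}>0$.

Every node can compute the zero-state response to the inputs known to all nodes, subtract it from its data, and add it to its estimate. In the constructions we therefore assume $\|u(t)\|\le\bar u_{\max}$.

An *observer* consists of one causal system per node, with a fixed initial state. That system maps $(y_i,u_i)$ and the received messages to an estimate $\hat x_i$ and outgoing messages. We require only well-posedness: any finite interconnection of copies of these systems, driven by smooth data, has a solution on every bounded interval. Our lower bounds thus cover nonlinear and discontinuous observers, real-valued messages, and nodes that know the graph.

For $\varrho\ge1$, define

$$\mathcal E_\varrho(T)=\sup\|\hat x_i(T)-x(T)\|.$$

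The supremum is over honest nodes $i$ and all executions on $[0,T]$ with $\|x(0)\|\le\varrho$ and admissible inputs, noise, switching and attacks.

**Definition 2.** An observer is a *resilient DUIO* if, for $\epsilon=0$, we have $\mathcal E_\varrho(T)\to0$ as $T\to\infty$ for every $\varrho$. An observer is *one-bit* if communication takes place in rounds at predetermined instants, finitely many in each bounded interval, and each node broadcasts one bit per round.

This uniform convergence implies the convergence required in [1]. It also prevents the attacker from postponing convergence at will. Our necessity statements refer to this notion.

## III. An Additive State Decomposition

### A. Zeros of a Set of Nodes

Let $\mathcal Z(S)$ be the set of $s\in\mathbb C$ for which there are complex vectors $\xi\neq0$ and $\mu$ with

$$(sI-A)\xi=B\mu,\qquad C_S\xi=0,\qquad E_S\mu=0.\tag{4}$$

Following [7], we call $S$ *jointly strongly detectable* if $\mathcal Z(S)\subset\mathbb C_0$.

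Let the columns of $J$ be an orthonormal basis of $(\ker B\cap\ker E_S)^\perp$. Then $B=BJJ^\top$ and $E_S=E_SJJ^\top$. For real $a$, put

$$P_S(s)=\begin{bmatrix}sI-A&-BJ\\ C_S&0\\ 0&E_SJ\end{bmatrix}\begin{bmatrix}(s+a)^{-1}I_n&0\\0&I\end{bmatrix}.$$

The first factor has a nontrivial kernel exactly on $\mathcal Z(S)$. In particular, $\mathcal Z(S)$ is finite or equal to $\mathbb C$.

**Lemma 1.** Let $\lambda\in\mathbb R$, $a>\lambda$ and $\mathcal Z(S)\subset\mathbb C_\lambda$. Let $\mathcal R$ be the ring of proper real rational functions with all poles in $\mathbb C_\lambda$. There are matrices $U,V$, invertible over $\mathcal R$, and integers $k_l\ge0$ such that

$$UP_SV=\begin{bmatrix}D\\0\end{bmatrix},\qquad D=\operatorname{diag}\big((s+a)^{-k_l}\big).\tag{5}$$

The number $\nu_S=\max_lk_l$ does not depend on $\lambda$ or $a$. It is positive if and only if $\ker E_S\not\subseteq\ker B$.

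*Proof.* The ring $\mathcal R$ is a principal ideal domain, so every matrix over it has a Smith form [16]. The matrix $P_S(s)$ has full column rank outside $\mathbb C_\lambda$, so the diagonal entries of its Smith form have no zeros there. An entry of relative degree $k_l$ is therefore a unit times $(s+a)^{-k_l}$, which gives (5).

Since $U(\infty)$ and $V(\infty)$ are invertible, the smallest singular value of $P_S(s)$ has exact order $|s|^{-\nu_S}$ at infinity. This order does not depend on $\lambda$ or $a$. Finally, $\nu_S=0$ exactly when $P_S(\infty)$ is injective. This means that $E_SJ$ is injective, or equivalently that $\ker E_S\subseteq\ker B$. ∎

### B. Decomposition into Local Shares

The next lemma writes the state, up to a small error, as a sum of vectors that the nodes of $S$ compute without communicating. We call these vectors *shares*.

**Lemma 2.** Under the hypotheses of Lemma 1, let $\nu\ge\max(1,\nu_S)$ be an integer. If $\lambda<0$, assume $\epsilon=0$. For $0<\tau\le\min(1,t)$, each $j\in S$ can compute a vector $\zeta_j^S(t,\tau)$ from its own data on $[0,t]$ such that

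$$\Big\|x(t)-\sum_{j\in S}\zeta_j^S(t,\tau)-\Psi_S(t,\tau)x(0)\Big\|\le c_0\big(\bar u_{\max}\tau+\epsilon\tau^{1-\nu}\big).\tag{6}$$

Here $\Psi_S$ is a known matrix with $\|\Psi_S(t,\tau)\|\le c_0e^{-\lambda t}$. The constant $c_0$ is independent of $t$, $\tau$, $\epsilon$, $\bar u_{\max}$ and the trajectory.

*Proof.* By (5), the matrix

$$Y=\begin{bmatrix}I_n&0\end{bmatrix}V\begin{bmatrix}(s+a)^{-\nu}D^{-1}&0\end{bmatrix}U$$

has entries in $\mathcal R$ and satisfies $YP_S=(s+a)^{-\nu}[I_n\ \ 0]$. Let $Y_0$ consist of its first $n$ columns, and let $Y_j$ consist of the columns that multiply the rows $C_j$ and $E_j$. Node $j$ passes $(y_j,u_j)$ through the proper filter $Y_j$, started at rest. Call the output $w_j$.

First let $\epsilon=0$. Extend all signals by zero to $t<0$, and let rational functions act as causal convolutions on distributions. With $\delta_0$ the Dirac impulse,

$$P_S(\partial)\begin{bmatrix}(\partial+a)x\\J^\top u\end{bmatrix}=\begin{bmatrix}x(0)\delta_0\\C_Sx\\E_Su\end{bmatrix}.$$

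Applying $(\partial+a)^{\nu-1}Y(\partial)$ gives

$$x=\Phi\,x(0)+(\partial+a)^{\nu-1}\sum_{j\in S}w_j\qquad\text{on }(0,\infty).\tag{7}$$

Here $\Phi$ is the impulse response of the strictly proper part of $(s+a)^{\nu-1}Y_0$, so $\Phi(t)=O(e^{-\lambda t})$.

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one. Put $K_\tau(\sigma)=\tau^{-1}\varphi(\sigma/\tau)e^{A\sigma}$ and

$$\zeta_j^S(t,\tau)=\int_0^\tau\big((\partial+a)^{\nu-1}K_\tau\big)(\sigma)\,w_j(t-\sigma)\,d\sigma,\qquad \Psi_S(t,\tau)=(K_\tau*\Phi)(t).$$

The bound on $\Psi_S$ follows from that on $\Phi$. Convolving (7) with $K_\tau$ gives

$$(K_\tau*x)(t)=\Psi_S(t,\tau)x(0)+\sum_{j\in S}\zeta_j^S(t,\tau).$$

For $0\le\sigma\le\tau$ we have $\|x(t)-e^{A\sigma}x(t-\sigma)\|\le e^{\|A\|}\|B\|\bar u_{\max}\tau$. Averaging over $\sigma$ proves (6) for $\epsilon=0$.

If $\lambda\ge0$, the filters are stable, so noise changes each $w_j$ by $O(\epsilon)$. The $L^1$ norm of $(\partial+a)^{\nu-1}K_\tau$ is $O(\tau^{1-\nu})$, which gives the second term in (6). ∎

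Only the known kernel $K_\tau$ is differentiated. A share is produced by a linear filter followed by a resettable integrator.

## IV. Distributed Unknown Input Observer

The observer has three layers. A vote spreads objections through the network. A sequence of votes adds up shares. A tracker repeats this addition as the state moves.

### A. Voting

At the start of a *vote*, each node either objects or does not. For each $F'\in\mathcal F$ in turn, the nodes run the following flood for $N$ rounds.

1. A node sets its flag to 1 if it objects, and to 0 otherwise.
2. In each round it broadcasts its flag.
3. If in one round it receives 1 from at least $f+1$ senders outside $F'$, it sets its flag to 1 for the rest of the flood.

Node $i$ *rejects* if its final flag is 1 in every flood with $i\notin F'$.

**Lemma 3.** Under any admissible switching and attack:

(a) If no honest node objects, no honest node rejects.

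(b) If the set of honest nodes that do not object contains no member of $\mathcal S$, every honest node rejects.

*Proof.* Let $F$ be the Byzantine set.

(a) Consider the flood with $F'=F$. While all honest flags are 0, an honest node receives at most $f$ ones from senders outside $F$. So all honest flags remain 0.

(b) Fix $F'$. Before a given round, let $Q$ be the set of nodes outside $F\cup F'$ whose flag is 0. These nodes are honest and did not object. Hence $Q$ contains no member of $\mathcal S$ and is not isolable.

If $Q\ne\varnothing$, then (3) fails for the current graph. Some $i\in Q$ therefore has at least $2f+1$ in-neighbors outside $Q\cup F\cup F'$. All of them send 1, and at least $f+1$ of these messages arrive intact. So $i$ leaves $Q$. After $N$ rounds $Q$ is empty. ∎

### B. Fusion of Shares

Fix an integer $H\ge24$ and a radius $\rho>0$. Suppose that node $j$ holds a real number $\zeta_j^S$ for each $S\in\mathcal S$ containing $j$, and that node $i$ has a prior estimate $\hat\chi_i$ of a real number $\chi$. For a Byzantine node, $\zeta_j^S$ means the value it would have computed honestly. Define

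$$\delta=\frac{\rho}{HN},\qquad b=\lceil\log_2(3HN)\rceil,\qquad M=2^b,\qquad q_j^S=[\zeta_j^S/\delta]\bmod M.$$

The binary digits of all the $q_j^S$ form a word $q$ of length $\Lambda=b\sum_{S\in\mathcal S}|S|$. Node $j$ *owns* the digits of its numbers $q_j^S$.

Let $\theta\le N$ be the largest size of an inclusion-minimal set of nodes that meets every member of $\mathcal S$. A *test* is a list of $\theta$ statements, repetitions allowed, each asserting the value of one bit of the word. The nodes vote on all $(2\Lambda)^\theta$ tests. A node objects exactly when a statement about one of its own bits is false.

Node $i$ calls a word $\tilde q\in\{0,1\}^\Lambda$ *plausible* if it has rejected no test whose statements are all true of $\tilde q$. It then finds the least integer $z$ for which some plausible $\tilde q$ satisfies

$$|\delta z-\hat\chi_i|\le\rho+\delta,\qquad\Big|z-\sum_{j\in S}\tilde q_j^S\Big|_M\le2N\quad\text{for all }S\in\mathcal S.\tag{8}$$

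Its output is $\delta z$, or $\hat\chi_i$ if no such integer exists.

**Lemma 4.** Suppose that $|\chi-\sum_{j\in S}\zeta_j^S|\le\rho/H$ for all $S\in\mathcal S$. Then every honest node $i$ with $|\hat\chi_i-\chi|\le\rho$ outputs a number within $5\rho/H$ of $\chi$.

*Proof.* By Lemma 3(a), the true word $q$ is plausible. Put $z^*=[\chi/\delta]$. For every $S\in\mathcal S$,

$$\Big|z^*-\sum_{j\in S}[\zeta_j^S/\delta]\Big|\le\frac12+N+\frac N2\le2N.$$

Thus $(z^*,q)$ satisfies (8), and node $i$ finds some pair $(z,\tilde q)$.

Let $I$ be the set of nodes that own a bit at which $\tilde q$ and $q$ differ. Suppose that $I$ meets every member of $\mathcal S$. Then so does some $I'\subseteq I$ with $|I'|\le\theta$. Choose one differing bit for each node of $I'$, and consider a test that asserts the values of $\tilde q$ at these bits. Every honest node in $I'$ objects. The honest nodes that do not object therefore avoid $I'$, and so include no member of $\mathcal S$. By Lemma 3(b), node $i$ rejects the test. This contradicts the plausibility of $\tilde q$.

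Hence some $S\in\mathcal S$ is disjoint from $I$, and $\tilde q_j^S=q_j^S$ for all $j\in S$. Applying (8) to both pairs gives $|z-z^*|_M\le4N$ and $|z-z^*|\le2HN+2$. Since $2HN+2+4N<M$, it follows that $|z-z^*|\le4N$. Therefore $|\delta z-\chi|\le(4N+\tfrac12)\delta\le5\rho/H$. ∎

The set $S$ in this proof is unknown to node $i$, and may differ between nodes and between uses of the lemma. Individual shares may be much larger than $\rho$. Reduction modulo $M$ makes the number of rounds independent of their size.

### C. Tracking

Choose $\lambda\ge0$, $r_0>0$ and an integer $\Gamma\ge1$, and set $H=24\Gamma$. Divide time into frames $[t_k,t_{k+1})$, with $t_0=0$, $t_k\to\infty$ and

$$\Delta_k:=t_{k+1}-t_k\le\bar\Delta:=\frac1{2(\|A\|+\lambda+1)}.$$

Put $r_k=r_0e^{-\lambda t_k}$, so that $r_{k+1}\ge r_k/2$.

For $k\ge1$, the nodes compute shares $\zeta_j^S(t_k,\tau_k)$ with windows $\tau_k$ to be chosen. Each node also has a causal local *predictor* $\pi_{i,k}(t,\eta)$. It turns an estimate $\eta$ of $x(t_k)$ into an estimate of $x(t)$ for $t\in[t_k,t_{k+1}]$.

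For each $p\in\{1,2,4,\dots\}$, *tracker $p$* runs during the frames $p\le k<4p$, with radius

$$\rho_k=2^{\max(2p-k,\,0)}r_k.$$

Node $i$ starts this tracker from $\eta_{i,p}=0$. In frame $k$, the nodes fuse each coordinate of the shares, using radius $\rho_k$ and priors $\eta_{i,k}$. If $\bar\eta_{i,k}$ is the result, node $i$ sets

$$\eta_{i,k+1}=\pi_{i,k}(t_{k+1},\bar\eta_{i,k}).$$

In frame $k\ge2$ the state estimate is

$$\hat x_i(t)=\pi_{i,k}(t,\eta_{i,k}),\tag{9}$$

taken from the unique tracker with $2p\le k<4p$. In the first two frames, $\hat x_i=0$.

At most two trackers run at once, so a frame needs at most

$$R=2nN|\mathcal F|(2\Lambda)^\theta\tag{10}$$

rounds. They take place at the instants $t_k+l\Delta_k/R$, $0\le l<R$.

**Lemma 5.** Fix $\varrho$. Suppose that there is $k_0$ such that, in every execution and for all $k\ge k_0$,

$$\Big\|x(t_k)-\sum_{j\in S}\zeta_j^S(t_k,\tau_k)\Big\|\le\frac{r_k}{H}\qquad\text{for all }S\in\mathcal S,\tag{11}$$

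and, for all honest $i$, all $\eta$ and all $t\in[t_k,t_{k+1}]$,

$$\|\pi_{i,k}(t,\eta)-x(t)\|\le\Gamma\Big(\|\eta-x(t_k)\|+\frac{r_k}H\Big).\tag{12}$$

Then $\mathcal E_\varrho(t)\le4\Gamma r_0e^{-\lambda t}$ for all large $t$.

*Proof.* Since $t_k\le k\bar\Delta$,

$$\|x(t_k)\|/r_k\le r_0^{-1}e^{k/2}\big(\varrho+\|B\|\bar u_{\max}k\big).$$

As $e^{1/2}<2$, we may increase $k_0$ so that $\|x(t_k)\|\le2^kr_k$ for all $k\ge k_0$ in every execution.

Take a tracker $p\ge k_0$. We claim that $\|\eta_{i,k}-x(t_k)\|\le\rho_k$ for honest $i$ and $p\le k<4p$. This holds at $k=p$, because $\rho_p=2^pr_p$. If it holds at $k$, then (11) and Lemma 4 give $\|\bar\eta_{i,k}-x(t_k)\|\le5\rho_k/H$. By (12),

$$\|\eta_{i,k+1}-x(t_{k+1})\|\le6\Gamma\rho_k/H=\rho_k/4\le\rho_{k+1}.$$

This proves the claim.

For $k\ge4k_0$, the tracker used in (9) has $p\ge k_0$ and $\rho_k=r_k$. By (12), the error throughout frame $k$ is at most $2\Gamma r_k\le4\Gamma r_0e^{-\lambda t}$. ∎

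The simplest predictor is $\pi_{i,k}(t,\eta)=e^{A(t-t_k)}\eta$. Since $e^{\|A\|\bar\Delta}<2$, it satisfies

$$\|e^{A(t-t_k)}\eta-x(t)\|\le2\big(\|\eta-x(t_k)\|+\|B\|\bar u_{\max}\Delta_k\big).\tag{13}$$

### D. A Limit for All Observers

**Lemma 6.** Let $S$ be isolable. Let $(x,u)$ be a smooth trajectory on $[0,T]$ with $\|x(0)\|\le1$, $\|u\|\le\bar u_{\max}$, $E_Su=0$ and $\|C_Sx\|\le\epsilon$. Then every observer has $\mathcal E_\varrho(T)\ge\|x(T)\|/2$.

*Proof.* Scenario 0 is the zero trajectory without noise. Scenario 1 is $(x,u)$, with noise $v_j=-C_jx$ for $j\in S$ and none elsewhere. The nodes of $S$ have zero data in both scenarios.

Take $\mathcal G$ and $F^0,F^1\in\mathcal F$ as in Definition 1, and keep $\mathcal G$ fixed. For $i\in S$, partition $\mathcal N_i(\mathcal G)\setminus(S\cup F^0\cup F^1)$ into sets $Z_i^0$ and $Z_i^1$ of size at most $f$.

Form a network with one copy $i^0=i^1$ of each $i\in S$ and two copies $j^0,j^1$ of each $j\notin S$. Give copy $j^\sigma$ the data of scenario $\sigma$, and connect the copies as follows.

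- For $j\notin S$, copy $j^\sigma$ listens to $l^\sigma$ for each in-neighbor $l$.
- A node $i\in S$ listens to $l^1$ for each in-neighbor $l\in F^0\cup Z_i^0$, and to $l^0$ for every other in-neighbor.

By well-posedness, this network has a solution on $[0,T]$. For each $\sigma$, the copies with superscript $\sigma$ form an execution of scenario $\sigma$. Its only incorrect messages are sent to nodes $i\in S$ from $F^\sigma\cup Z_i^\sigma$, which is an admissible attack. A node of $S$ is honest in both executions and gives the same estimate in both. One of its two errors is therefore at least $\|x(T)\|/2$. ∎

### E. Main Results

Define

$$\lambda^*=-\sup\{\operatorname{Re}s:\ s\in\mathcal Z(S),\ S\text{ isolable}\},$$

with $\lambda^*=\infty$ if there are no such zeros. Each $\mathcal Z(S)$ is finite or equal to $\mathbb C$. Hence $\lambda^*>0$ if and only if every isolable set is jointly strongly detectable. In that case we put

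$$\nu=\max\Big(1,\ \max_{S\in\mathcal S}\nu_S\Big).$$

**Remark 1.** The hypotheses of [1, Theorem 1] imply $\lambda^*>0$. There $\mathbf N$ is the only isolable set. Let $\Pi_i$ be the projection onto $\mathbb R^n/\mathscr W_{g,i}^*$. Then $\Pi_i\bar B_i=0$, and $\Pi_i(A+L_iC_i)=\bar A_i\Pi_i$ for some $L_i$ and some Hurwitz $\bar A_i$. If (4) holds with $S=\mathbf N$ and $\operatorname{Re}s\ge0$, then $(sI-\bar A_i)\Pi_i\xi=0$. Thus $\Pi_i\xi=0$ for every $i$, which contradicts (2). Section V shows that the converse implication fails.

**Theorem 1.** Let Assumption 1 hold with $\epsilon=0$. A resilient DUIO exists if and only if every isolable set is jointly strongly detectable. In that case:

(i) For every $\lambda\in(0,\lambda^*)$ there is a one-bit observer, independent of $\bar u_{\max}$ and $\varrho$, with $\mathcal E_\varrho(t)\le8e^{-\lambda t}$ for all large $t$. The spacing of its rounds tends to zero.

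(ii) If $\lambda^*<\infty$, there is $c>0$ such that every observer has $\mathcal E_\varrho(t)\ge ce^{-\lambda^*t}$ for all $t$.

*Proof. Sufficiency and (i).* Choose $\lambda'\in(\lambda,\lambda^*)$, and apply Lemma 2 with $\lambda'$ to every $S\in\mathcal S$. Take $r_0=1$, $\Gamma=2$, the predictor in (13), and

$$\Delta_k=\bar\Delta e^{-\lambda't_k},\qquad\tau_k=\Delta_{k-1}.$$

If the $t_k$ were bounded, the $\Delta_k$ would be bounded away from zero, which is impossible. So $t_k\to\infty$.

By (6), the left side of (11) is $O(e^{-\lambda't_k})=o(r_k)$, uniformly over executions. Also $\Delta_k=o(r_k)$, so (13) gives (12) for large $k$. Lemma 5 proves (i).

*Necessity and (ii).* Let $S$ be isolable, and let $(s,\xi,\mu)$ satisfy (4). Multiply $(\xi,\mu)$ by a complex scalar so that $\operatorname{Re}\xi\ne0$, $\|\xi\|\le1$ and $\|\mu\|\le\bar u_{\max}$. For any $T$, the trajectory

$$(x,u)(t)=e^{\min(\operatorname{Re}s,\,0)T}\operatorname{Re}\big((\xi,\mu)e^{s(t-T)}\big),\qquad0\le t\le T,$$

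satisfies the hypotheses of Lemma 6. Hence

$$\mathcal E_\varrho(T)\ge\tfrac12\|\operatorname{Re}\xi\|\,e^{\min(\operatorname{Re}s,\,0)T}.$$

A zero with $\operatorname{Re}s\ge0$ thus excludes a resilient DUIO. A zero with $\operatorname{Re}s=-\lambda^*$ gives (ii). ∎

**Remark 2.** The observer also works when neighbors see only $\hat x_i$, as in [1]. In each round of frame $k$, node $i$ moves the first entry of $\hat x_i$ to a nearest multiple of $r_k$ whose parity equals the bit to be sent. This adds at most $r_k$ to the error.

In the setting of [1] we have $\mathcal S=\{\mathbf N\}$ and $\theta=1$. For the observer of Theorem 1, (10) then gives $R=4nN^2\lceil\log_2(144N)\rceil$. Under general attacks, (10) gives only $R\le n2^{O(N^2)}$. We make no claim that the search in (8) is efficient.

We next determine when the increasing message frequency can be avoided. Consider the left-invertibility condition

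$$\operatorname{rank}_{\mathbb R(s)}C_i(sI-A)^{-1}\bar B_i=\operatorname{rank}\bar B_i.\tag{14}$$

**Theorem 2.** Let Assumption 1 hold with $\epsilon=0$, and let $\lambda^*>0$.

(i) Suppose that every node satisfies (14), and let $\lambda\in(0,\lambda^*)$. For every sufficiently small $h>0$ there is a one-bit observer with rounds at the multiples of $h$ and $\mathcal E_\varrho(t)=O(e^{-\lambda t})$.

(ii) Suppose that some node violates (14). There are $c,h_0>0$ with the following property. If a deterministic observer exchanges no message during an interval $(t',t'+h)$ with $h\le h_0$, then $\mathcal E_\varrho(T)\ge ch$ for some $T$ in that interval. This holds for messages of any size, even without attacks.

In particular, a deterministic resilient DUIO with periodic communication exists if and only if every node satisfies (14).

*Proof.* (i) By (14), for all but finitely many $s$, the matrix $sI-A$ is invertible and $\ker C_i(sI-A)^{-1}\bar B_i=\ker\bar B_i$. For these $s$, equation (4) with $S=\{i\}$ forces $\xi=0$. So $\mathcal Z(\{i\})$ is finite, and Lemma 2 applies to $\{i\}$ with some real, possibly negative, rate.

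Take $\lambda'\in(\lambda,\lambda^*)$ and the filters for $S\in\mathcal S$ as in Theorem 1. Use $r_0=1$, frames of constant length $\Delta\le\bar\Delta$, and windows $\tau_k=\Delta/\lceil e^{\lambda't_k}\rceil$. By (6), condition (11) holds for large $k$.

For its predictor, node $i$ runs a separate filter for the set $\{i\}$, restarted at each $t_k$. Write $\tilde\zeta_i$ for the share of this filter, with time measured from $t_k$. Set $\pi_{i,k}(t_k,\eta)=\eta$ and

$$\pi_{i,k}(t_k+l\tau_k,\eta)=\tilde\zeta_i(l\tau_k,\tau_k)+\Psi_{\{i\}}(l\tau_k,\tau_k)\eta,\qquad1\le l\le\Delta/\tau_k.$$

Between these instants, let $\pi_{i,k}$ follow $\dot\pi=A\pi$.

The matrices $\Psi_{\{i\}}(l\tau_k,\tau_k)$ are uniformly bounded, since $l\tau_k\le1$. Use (6) at the grid instants and the argument for (13) between them. This gives

$$\|\pi_{i,k}(t,\eta)-x(t)\|\le\Gamma\big(\|\eta-x(t_k)\|+\bar u_{\max}\tau_k\big),$$

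with an integer $\Gamma$ independent of $i$, $k$ and $\Delta$. Since $\tau_k=o(r_k)$, condition (12) holds for large $k$. This $\Gamma$ fixes $R$ in (10). For $h\le\bar\Delta/R$, take $\Delta=Rh$ and apply Lemma 5.

(ii) Let node $i$ violate (14), and let $\tilde B$ consist of a maximal independent set of columns of $\bar B_i$. Then $C_i(sI-A)^{-1}\tilde B$ has a nonzero rational null vector. Clearing denominators gives real polynomial vectors $\xi$ and $\mu\ne0$ with

$$(sI-A)\xi(s)=\tilde B\mu(s),\qquad C_i\xi(s)=0.$$

As $\tilde B$ is injective, $\xi\ne0$. If $\xi$ has degree $d$ and leading coefficient $\xi_d$, then $\mu$ has degree $d+1$.

Put $g(t)=\kappa h^{d+1}\varphi((t-t')/h)$. Apply the input $\mu(\partial)g$ in the channels $\tilde B$, and zero in all others. For a small $\kappa>0$ independent of $h\le1$, this input is bounded by $\bar u_{\max}$. The zero-state response is

$$x(t)=\xi(\partial)g(t)=\kappa h\,\xi_d\,\varphi^{(d)}\big((t-t')/h\big)+O(h^2).$$

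For small $h$, we thus have $\|x(T)\|\ge2ch$ at some $T\in(t',t'+h)$, with $c>0$ independent of $h$ and $t'$.

This trajectory vanishes up to time $t'$, and node $i$ has zero data throughout. By causality, $\hat x_i(T)$ is the same as on the zero trajectory. One of the two errors is at least $ch$. ∎

When (14) fails or the sensors are noisy, we ask for the best ultimate accuracy.

**Theorem 3.** Let Assumption 1 hold, and let $\lambda^*>0$. There are $c_1,c_2>0$, independent of $h$, $\epsilon$ and $\varrho$, such that the following hold for all sufficiently small $h>0$ and $\epsilon\ge0$.

(i) There is a one-bit observer, designed from $\bar u_{\max}$ and $\epsilon$, that communicates only at multiples of $h$ and satisfies $\mathcal E_\varrho(t)\le c_1(h+\epsilon^{1/\nu})$ for all large $t$.

(ii) If some isolable set $S$ has $\ker E_S\not\subseteq\ker B$, then every observer has $\mathcal E_\varrho(t)\ge c_2\epsilon^{1/\nu}$ for all $t$.

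Suppose that the hypothesis of (ii) holds and some node violates (14). Then, among deterministic observers that communicate at multiples of $h$, the best value of $\limsup_{t\to\infty}\mathcal E_\varrho(t)$ is $\Theta(h+\epsilon^{1/\nu})$, whatever the message size.

*Proof.* (i) Apply Lemma 2 with some $\lambda'\in(0,\lambda^*)$. In the tracker, take $\lambda=0$, $\Gamma=2$, the predictor in (13), and

$$\Delta_k=\tau_k=\Delta:=Rh\big\lceil1+\epsilon^{1/\nu}/h\big\rceil.$$

All rounds fall at multiples of $h$, and $\epsilon^{1/\nu}\le\Delta\le2R(h+\epsilon^{1/\nu})$. Thus $\Delta\le\bar\Delta$ for small $h$ and $\epsilon$, and $\epsilon\Delta^{1-\nu}\le\Delta$.

Let $c_0$ be a constant that works in (6) for all $S\in\mathcal S$. The left side of (11) is at most $c_0(\bar u_{\max}+1)\Delta+c_0\varrho e^{-\lambda't_k}$. Hence (11) and (12) hold for large $k$ if

$$r_0=H\big(c_0(\bar u_{\max}+1)+1+\|B\|\bar u_{\max}\big)\Delta.$$

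Lemma 5 bounds the error by $8r_0$ for large $t$.

(ii) We may assume $\epsilon>0$. The hypothesis passes to a minimal isolable subset, so by Lemma 1 some $S\in\mathcal S$ has $\nu_S=\nu\ge1$. Take (5) with $\lambda=0$ and $a=1$. Let $g=(g_1,g_2)$ be a column of $V$ whose exponent is $\nu$. Then $g(\infty)\ne0$ and $P_Sg=O(s^{-\nu})$ as $s\to\infty$.

At infinity this gives $g_1(\infty)=BJg_2(\infty)$ and $E_SJg_2(\infty)=0$. If $g_1(\infty)$ were zero, the definition of $J$ would force $g_2(\infty)=0$. So $g_1(\infty)\ne0$.

Obtain $\mu(s)$ from $Jg_2(s)$ by setting to zero all components known to a node of $S$. Put $\xi=(sI-A)^{-1}B\mu$. The third, first and second block rows of $P_Sg$ give, in turn,

$$\mu=Jg_2+O(s^{-\nu}),\qquad\xi=\frac{g_1}{s+1}+O(s^{-\nu-1}),\qquad C_S\xi=O(s^{-\nu}).$$

Thus $\mu$ is bounded at infinity, and $\|\xi(s)\|$ has exact order $|s|^{-1}$.

Let $\omega=\epsilon^{-1/\nu}$, and consider the trajectory

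$$(x,u)(t)=\kappa\operatorname{Re}\big((\xi,\mu)(\mathrm i\omega)\,e^{\mathrm i(\omega t+\phi)}\big).$$

For a small fixed $\kappa>0$ and all small $\epsilon$, it satisfies the hypotheses of Lemma 6. Given $T$, choose $\phi$ so that $\|x(T)\|=\kappa\|\xi(\mathrm i\omega)\|$. This quantity has exact order $\epsilon^{1/\nu}$, which proves (ii).

The last assertion follows from (i), (ii) and Theorem 2(ii), since zero noise is admissible. ∎

## V. Case Study

Consider $N$ vehicles with the third-order model used in [1],

$$\tau_v\dddot d_j+\ddot d_j=u^{(j)},$$

where $d_j$ is the position of vehicle $j$ and $\tau_v>0$ is its lag. Suppose that no node knows any command $u^{(j)}$, as with human drivers. Node $i$ measures only the positions $d_j$ with $|j-i|\le\alpha$. It hears the nodes $j$ with $0<|j-i|\le\beta$. Assume $N\ge\alpha+2$ and $\mathcal F=\{\varnothing\}$, with up to $f$ corrupted links per receiver.

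Every $\mathscr W_{g,i}^*$ contains $\operatorname{Im}B$, so (2) fails even for $f=0$. The rank condition of [3], [4] fails because $C_iB=0$. The local functionals $T_i$ of [5] satisfy $T_iB=G_iC_iB=0$ for some $G_i$, so they do not determine the state either.

Suppose that every vehicle is measured by some node of $S$. Each vehicle's block of a vector $\xi$ in (4) has the form $(d,sd,s^2d)$, so $\mathcal Z(S)=\varnothing$. Also, $C_S(sI-A)^{-1}B$ is a constant injective matrix divided by $s^2(\tau_vs+1)$. Eliminating the upper left block of $P_S$ therefore gives $\nu_S=3$. If instead $S$ misses a vehicle, then $\mathcal Z(S)=\mathbb C$.

By Theorem 1, a resilient DUIO exists exactly when no isolable set misses a vehicle. We claim that this is equivalent to

$$\alpha\ge2f\qquad\text{and}\qquad\beta\ge2f+1.\tag{15}$$

The set $\{\alpha+2,\dots,N\}$ misses vehicle 1, and each of its nodes has at most $\min(\alpha+1,\beta)$ in-neighbors outside it. So it is isolable if (15) fails.

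Conversely, let a nonempty set $S$ miss a vehicle. Its complement contains a maximal run of at least $\alpha+1$ consecutive nodes. A node of $S$ next to this run has at least $\min(\alpha+1,\beta)$ in-neighbors in it. Under (15), $S$ is therefore not isolable.

Under (15) we have $\lambda^*=\infty$, so one-bit messages achieve any exponential rate. Node 1 does not measure vehicle $N$ and violates (14). With message period $h$ and position noise $\epsilon$, the best ultimate error is thus $\Theta(h+\epsilon^{1/3})$.

Theorem 2 also applies to the platoon of [1], where each node knows its own input and measures only its own vehicle. There $C_i(sI-A)^{-1}\bar B_i=0$. The continuous exchange in [1] can be replaced by single bits at increasing frequency. No deterministic periodic exchange, even of exact real vectors, gives uniform convergence to zero.

## VI. Conclusions

For bounded unknown inputs, a uniformly convergent DUIO exists exactly when every isolable set of nodes is jointly strongly detectable. This weakens the sufficient condition of [1] and extends it to switching directed graphs, Byzantine nodes and corrupted links, using one-bit messages. We also determined the supremal convergence rate, the cases in which a constant data rate suffices, and, in nondegenerate cases, the best order of accuracy under sampling and noise.

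Unlike the observer of [1], ours is hybrid and needs a common clock. Under general attacks, its number of rounds and its computation can grow exponentially or faster with $N$. Reducing these costs under the same exact condition remains open.
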